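# Stein's Paradox Starts at Five Tasks for Log-Concave Populations with Bounded Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many independent mean-estimation tasks are needed before sharing data is guaranteed to beat the single-task sample averages in summed squared error. Each task supplies at least two samples from its own unknown log-concave distribution, whose variance has a known upper bound. For normal distributions, three tasks suffice. We prove that for log-concave distributions the answer is exactly five. The same threshold holds for every model between a four-parameter family arbitrarily close to the normal family and the class with bounded variance, bounded kurtosis and bounded standardized density. We then show that the guarantee is inexpensive when there are many log-concave tasks with bounded sample sizes. Given finitely many task-similarity matrices, one estimator strictly dominates the sample averages everywhere. When the means lie in a prescribed range, it also matches the best of the corresponding multi-task averages to within $\sqrt T$ times logarithmic factors, where $T\ge5$ is the number of tasks.

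**Keywords:** multi-task learning, multi-task averaging, Stein's paradox, admissibility, log-concave distributions

## 1. Introduction

Multi-task learning rests on the expectation that solving several estimation problems together can be better than solving each alone. Feldman et al. (2011) studied the simplest instance, the estimation of $T$ means, and proposed *multi-task averaging* (MTA). Their analysis assumes no parametric model. For two tasks it identifies the task similarities that improve on the sample averages. These depend on the unknown means and variances, and the authors leave their estimation from data as an open direction.

The question underneath is whether *any* data-driven way of sharing can be guaranteed to help. Three things may be unknown about a task:

(a) its mean;

(b) its variance; and

(c) the shape of its distribution.

For normal data with only (a) unknown, a uniform improvement exists exactly when $T\ge3$ (Stein, 1956). Three tasks still suffice when (b) is added. In this paper all three are unknown. We assume a known upper bound on the variances, but no lower bound, and at least two samples per task.

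Our main result, Theorem 1, is that for log-concave tasks **the sample averages can be uniformly improved if and only if $T\ge5$**. The impossibility for three and four tasks needs only an arbitrarily small asymmetric departure from normality. The improvement for five tasks needs only bounds on the variance, the kurtosis and the standardized density.

The five-task improvement is very small, but it can be used to remove the residual harm of a much more aggressive estimator. Theorem 2 does this for MTA with log-concave tasks, combining exact dominance with an oracle inequality for bounded means.

Section 2 states the problem and Section 3 reviews related work. Section 4 determines the critical number of tasks, and Section 5 gives the consequences for MTA. We close with open questions. The longer proofs are in the appendices.

## 2. Problem Formulation

### 2.1 Dominance and MTA

Task $t$ supplies $N_t$ IID samples $Y_{ti}$ from a distribution $P_t$, and the tasks are independent. Throughout, $2\le N_t\le N$. Table 1 collects the notation.

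**Table 1: Key Notation**

| Symbol | Meaning |
|---|---|
| $\mu_t,\ \sigma_t^2$ | mean and variance of $P_t$ |
| $\bar Y$ | vector of sample averages |
| $\xi$ | its error, $\bar Y-\mu$ |
| $D_t$ | $Y_{t1}-Y_{t2}$ |
| $w_R(x)$ | the weight $(1+\lvert x\rvert/R)^{-2}$ |
| $Y^*(A)$ | MTA estimate with similarity matrix $A$ |

An estimator $\hat Y$ is any measurable function of all the samples, and $\mathrm{MSE}[\hat Y]=E\|\hat Y-\mu\|^2$. The excess risk of a correction $g$ is

$$\Delta(g)=\mathrm{MSE}[\bar Y+g]-\mathrm{MSE}[\bar Y]=2E\langle\xi,g\rangle+E\|g\|^2. \tag{1}$$

It is convex in $g$. We call $\bar Y$ *admissible* over a class $\mathcal P$ if no $g$ has $\Delta(g)\le0$ for all $P_1,\dots,P_T\in\mathcal P$, with strict inequality for some choice.

For a symmetric similarity matrix $A$ with non-negative entries, the MTA estimate of Feldman et al. (2011) is

$$Y^*(A)=\arg\min_{y\in\mathbb R^T}\ \sum_{t}\sum_{i=1}^{N_t}(Y_{ti}-y_t)^2+\frac12\sum_{r,s}A_{rs}(y_r-y_s)^2. \tag{2}$$

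Their regularization parameter has been absorbed into $A$.

### 2.2 Three Classes of Distributions

We choose units in which the variance bound is one. The means are unrestricted in all three classes.

- $\mathcal P_K$ consists of the distributions with $0<\sigma^2\le1$, with $E(Y-\mu)^4\le K\sigma^4$, and with a density bounded by $K/\sigma$.
- $\mathcal L$ consists of the log-concave distributions with $0<\sigma^2\le1$.
- $\mathcal S_\varepsilon$, for $0\le\varepsilon\le1$, consists of the densities proportional to

$$\exp\Big(\eta(y-x)-\frac{(y-x)^2}{2\omega(y)^2}\Big),\qquad \omega(y)=\begin{cases}\omega_-,&y<x,\\ \omega_+,&y\ge x,\end{cases} \tag{3}$$

where $x,\eta\in\mathbb R$, $\omega_\pm\in(0,1]$, and $\max\omega_\pm\le(1+\varepsilon)\min\omega_\pm$.

The class $\mathcal S_0$ is the normal family with variance at most one. Each density in $\mathcal S_\varepsilon$ is at most $1+\varepsilon$ times the normal density with the same mode and standard deviation $\max\omega_\pm$. It is therefore within $\varepsilon$ of a normal distribution in total variation.

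For an absolute constant $K$,

$$\mathcal S_\varepsilon\subset\mathcal L\subset\mathcal P_K .$$

For the first inclusion, write (3) as $e^{-U}$. Then $U'$ is continuous with slope at least one, so $1=\mathrm{Cov}(Y,U'(Y))\ge\sigma^2$. The second follows from two standard facts: a log-concave density on the line is at most $1/\sigma$, and its kurtosis is bounded by an absolute constant (Lovász and Vempala, 2007).

The letters $c$ and $C$ denote positive constants that depend only on $K$ and $N$, and may change from line to line.

## 3. Related Work

The normal theory begins with Stein (1956) and James and Stein (1961). Berger and Bock (1976) treated unknown, unequal variances. Brown (1966) showed that three is also the critical dimension for the best invariant estimator in a broad range of location families with known shape.

Other work relaxes knowledge of the shape. Shinozaki (1984) gave explicit improvements for independent non-normal coordinates using moment information, and Xu (1997) treated sign-invariant errors. Fathi et al. (2022) avoid symmetry by using Stein kernels and zero biasing. They obtain exact dominance, for example, when the Stein kernel has suitable known upper and lower bounds. Xie et al. (2016) proved asymptotic optimality when the variance is a known quadratic function of the mean. Chen et al. (2026) bound the regret of empirical Bayes methods applied to non-normal averages whose variances are bounded above and below. In our model each task has its own unknown skewness and its own unknown, arbitrarily small variance. To our knowledge, none of the earlier results decides admissibility there.

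Critical dimensions other than three are known in other settings. They arise for gamma scale parameters (Berger, 1980) and for weighted losses (Brown, 1980), and the Stein effect is absent for finite sample spaces (Gutmann, 1982). We keep ordinary squared error, and the threshold moves under an arbitrarily small perturbation of the normal model.

Within multi-task learning, Feldman et al. (2014) proposed plug-in similarities for MTA. Duan and Wang (2023) proved adaptive error bounds for regularized multi-task estimators. Blanchard et al. (2024) approach an oracle improvement as the dimension of vector-valued tasks grows. These results do not give exact dominance for scalar tasks in our model. For normal data with known variance, exact dominance can be combined with adaptation to several shrinkage targets (George, 1986). Theorem 2 has the same aim.

Our admissibility proof builds on the averaging method of Blyth (1951), on integration in the natural parameter as in Karlin (1958), and on the differential view of admissibility of Brown (1971). Theorem 2 selects among linear estimators by an unbiased risk estimate, as in Mallows (1973).

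## 4. The Critical Number of Tasks

### 4.1 The Normal Case and the Effect of Skewness

Three tasks suffice over $\mathcal S_0$. Take $T=3$, put $k(y)=y/(1+\|y\|^2)$, and set

$$g_t=-\alpha N_tD_t^2\Big(\prod_{s\ne t}D_s^4\Big)k_t(\bar Y).$$

Under normality the $D_t$ are independent of $\bar Y$. Since $\operatorname{div}k\ge\|k\|^2$ and $\sigma_t\le1$, Gaussian integration by parts gives

$$\Delta(g)\le(-576\alpha+C\alpha^2)\Big(\prod_t\sigma_t^4\Big)E\|k(\bar Y)\|^2,$$

which is negative for small $\alpha>0$.

The following heuristic suggests why asymmetry matters. A task with very small variance should hardly be shrunk, so the shrinkage of a task must depend on its own sample spread. Under skewness, that spread is correlated with the sample average. The cross term in (1) then acquires a part proportional to $k$, of unknown sign, which at large means exceeds the useful part proportional to $\operatorname{div}k$. The next two results determine how many tasks it takes to pay for this term.

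### 4.2 Four Tasks Are Not Enough

**Proposition 1:** Let $0<\varepsilon\le1$ and $T\le4$. If $\Delta(g)\le0$ for all $P_1,\dots,P_T\in\mathcal S_\varepsilon$, then $g=0$ Lebesgue almost everywhere.

**Proof:** See Appendix A.

No smoothness or invariance is assumed of $g$. The proof integrates (1) along paths of exponential tilts. Skewness lets these paths change the variance in either direction. This forces $E\|g\|^2$ to have ever larger integrals, until they exceed what dominance permits.

### 4.3 Five Tasks Are Enough

**Proposition 2:** Let $T=5$ and $R\ge1$. There are statistics $\alpha_t\in[0,1/2]$ such that the correction $g_t=-\alpha_t\bar Y_t$ satisfies

$$\Delta(g)\le-cR^{-4}\prod_{t=1}^5\sigma_t^2\,w_R(\mu_t)\qquad\text{for all }P_1,\dots,P_5\in\mathcal P_K. \tag{4}$$

**Proof:** See Appendix B.

The correction is a series indexed by a binary tree. Each term shrinks one task and produces one gain and two smaller losses. Its two children produce gains that cover those losses.

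### 4.4 The Threshold

**Theorem 1:** Let $0<\varepsilon\le1$, let $\mathcal S_\varepsilon\subseteq\mathcal P\subseteq\mathcal P_K$ for some finite $K$, and suppose every task has at least two samples. Then the sample averages are admissible over $\mathcal P$ if and only if $T\le4$. For $T\ge5$, some estimator has strictly smaller MSE for all $P_1,\dots,P_T\in\mathcal P$. In particular, this holds for $\mathcal P=\mathcal L$.

**Proof:** If $T\le4$ and $\Delta(g)\le0$ throughout the model, Proposition 1 gives $g=0$ almost everywhere. All members of $\mathcal P$ have densities, so $\Delta(g)=0$ throughout the model. If $T\ge5$, apply Proposition 2 to five tasks and leave the others unchanged. ∎

## 5. Multi-Task Averaging with an Exact Guarantee

### 5.1 Convex Combinations and Estimated Similarities

Feldman et al. (2011) proved that MTA estimates are convex combinations of the sample averages. With a few more tasks, the dominating estimator can have this property, and can even be an MTA estimate.

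**Corollary:** Over $\mathcal P_K$, the following hold.

(i) If $T\ge6$, some estimator whose coordinates are convex combinations of the sample averages has strictly smaller MSE than $\bar Y$ everywhere.

(ii) If $T\ge10$ and all $N_t=N$, there is a data-dependent, symmetric, non-negative matrix $\hat A$ such that $Y^*(\hat A)$ has strictly smaller MSE than $\bar Y$ everywhere.

**Proof:** For (i), condition on $\bar Y_6$ and apply Proposition 2 to the samples $Y_{ti}-\bar Y_6$, $t\le5$. The class $\mathcal P_K$ is translation invariant, and the resulting estimates are $(1-\alpha_t)\bar Y_t+\alpha_t\bar Y_6$.

For (ii), form five disjoint pairs of tasks. For a pair $(r,s)$, the differences $(Y_{ri}-Y_{si})/\sqrt2$ are IID from a member of $\mathcal P_{2K+3}$. Proposition 2 gives a factor $1-\alpha$ for each of the five averaged differences. Set $\hat A_{rs}=\hat A_{sr}=N\alpha/(2-2\alpha)$ on each pair, and set all other entries to zero. Then (2) preserves each pair's sum and multiplies its difference by $N/(N+2\hat A_{rs})=1-\alpha$. Passing to normalized sums and differences is an orthogonal transformation, so (4) applies. ∎

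### 5.2 Competing with Given Similarity Matrices

Suppose experts propose $M$ similarity matrices, perhaps one matrix at several regularization strengths. We would like nearly the benefit of the best one, and no increase in risk if all are poor.

**Theorem 2:** Let $T\ge5$, $2\le N_t\le N$ and $\rho\ge1$. Fix symmetric non-negative matrices $A_1,\dots,A_M$. There is an estimator $\hat Y$ such that, for all $P_1,\dots,P_T\in\mathcal L$:

(i) $\mathrm{MSE}[\hat Y]<\mathrm{MSE}[\bar Y]$, whatever the means are;

(ii) if $\max_t|\mu_t|\le\rho$, then

$$\mathrm{MSE}[\hat Y]\le\min_m\mathrm{MSE}[Y^*(A_m)]+C\sqrt T\,\log^2(TM\rho),$$

where $C$ depends only on $N$.

**Proof:** See Appendix C.

For example, suppose the tasks have unit variance and a common mean in $[-\rho,\rho]$, and one candidate is a large constant similarity. For fixed $N$, $M$ and $\rho$, the MSE falls from order $T$ to $O(\sqrt T\log^2T)$.

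## 6. Conclusions and Open Questions

For log-concave tasks with bounded variances and at least two samples each, guaranteed improvement over single-task averaging is possible exactly when there are five or more tasks. The classical threshold of three does not survive arbitrarily small unknown skewness. With many tasks, exact dominance is compatible with near-oracle use of task similarities.

We have not optimized the constants, and the gain certified by (4) is far too small to matter by itself. The largest possible gain with five tasks is unknown. We also do not know whether six and ten are the smallest numbers in the Corollary, or whether the remainder in Theorem 2 is optimal.

## Appendix A: Proof of Proposition 1

Adding uncorrected tasks does not change $\Delta(g)$, so we may take $T=4$. Suppose $\Delta(g)\le0$ on $\mathcal S_\varepsilon^4$ and $g$ is not almost everywhere zero. For $P=(P_1,\dots,P_4)$ put

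$$H(P)=E_P\|g\|^2,\qquad G_t(P)=E_Pg_t .$$

The densities (3) are positive, so $H>0$. Minkowski's inequality gives $H\le4\,\mathrm{MSE}[\bar Y]\le16$.

Let $\eta_t$ be the parameter $\eta$ of task $t$. It is the natural parameter of an exponential family, and $g$ is integrable for all its values. Hence $\partial G_t/\partial\eta_t=N_tE[\xi_tg_t]$, and (1) gives

$$H\le-\sum_t\frac2{N_t}\frac{\partial G_t}{\partial\eta_t}. \tag{5}$$

### A.1 Paths

Let $L\to\infty$ and $\lambda=\log L$. Write $X\preceq X'$ for $X\le L^{o(1)}X'$. Implied constants may depend on $\varepsilon$ and on the fixed exponents below.

An *arc* is obtained by fixing $x,\omega_-,\omega_+$ in (3) and letting $\eta$ increase through an interval. We identify it with the measure $d\eta$ on $\mathcal S_\varepsilon$. Its *length* is its total mass, written $|\cdot|$. We use two kinds of arcs.

- A *run* at scale $\omega$ has $\omega_-=\omega_+=\omega$. It goes from $\mathcal N(\theta,\omega^2)$ to $\mathcal N(\theta+u,\omega^2)$ and has length $u/\omega^2$.
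- A *step* from scale $\omega_-$ to scale $\omega_+$ has $\eta\in[-\lambda/\omega_-,\lambda/\omega_+]$. Its *nominal* endpoints are $\mathcal N(x-\lambda\omega_-,\omega_-^2)$ and $\mathcal N(x+\lambda\omega_+,\omega_+^2)$.

The nominal endpoints of a run are its actual endpoints. For a step, the two differ by at most $2e^{-\lambda^2/2}$ in total variation. Indeed, at $\eta=\lambda/\omega_+$ the two unnormalized densities agree on $y\ge x$, where their mass is at least $\sqrt{\pi/2}\,\omega_+e^{\lambda^2/2}$. On $y<x$ each has mass at most $2\sqrt{\pi/2}\,\omega_+$. The other endpoint is symmetric. By Cauchy–Schwarz and $H\le16$, replacing an actual endpoint by its nominal one changes $G_t$ by at most $Ce^{-\lambda^2/4}$.

A *path* is a finite sequence of runs and steps whose consecutive nominal endpoints match. We identify it with the sum of their measures. It is *standard* if it begins and ends at scale one. For large $L$, a path has no more steps than its length.

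Let $\Gamma_1,\dots,\Gamma_4$ be paths with nominal endpoints $Q_t^0,Q_t^1$. Integrate (5), telescope along each path, and use $|G_t|\le\sqrt H$. This gives

$$\int H\prod_td\Gamma_t\le2\sum_{t}\sum_{i=0}^1\int\sqrt{H}\,\Big|_{P_t=Q_t^i}\prod_{s\ne t}d\Gamma_s+Ce^{-\lambda^2/4}\prod_t|\Gamma_t|. \tag{6}$$

All our paths have length polynomial in $L$, so the last term is smaller than every power of $L$.

For $\beta\in\mathbb R$ and $\ell\in(0,\infty)^4$, call $(\beta;\ell)$ *attainable* if, along some sequence $L\to\infty$, there are standard paths with

$$|\Gamma_t|\preceq L^{\ell_t},\qquad \int H\prod_td\Gamma_t\succeq L^\beta .$$

Attainability is preserved by decreasing $\beta$ or increasing any $\ell_t$. Four fixed runs show that $(0;1,1,1,1)$ is attainable. Since $H\le16$, attainability implies $\beta\le\sum_t\ell_t$.

### A.2 Amplification

**Lemma A:** Suppose $(\beta;\ell)$ is attainable and $b\ge\max_t\ell_t$. Then there are a task $t$ and a set $J\subseteq\{s\ne t:\ell_s<b\}$ such that $(\beta';\ell')$ is attainable, where $\ell'_s=b$ on $J\cup\{t\}$, $\ell'_s=\ell_s$ elsewhere, and

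$$\beta'=2\beta+b+\sum_{s\in J}\ell_s-\sum_{s\notin J\cup\{t\}}\ell_s .$$

**Proof:** Put $R_s=L^{\ell_s}$ and $\tau_s=L^{(\ell_s-b)/2}$. Let $u_s$ be independent and uniform on $[0,R_s]$. Append to $\Gamma_s$ a run at scale one of length $u_s$, followed by $O(\lambda)$ steps that descend to scale $\tau_s$. Likewise, prepend $O(\lambda)$ steps that ascend from scale $\tau_s$, followed by a run at scale one of length $u_s$. No steps are added if $\ell_s=b$. Varying $u_s$ only translates the added steps and the new endpoints.

Apply (6) and average over the $u_s$. The left side is still $\succeq L^\beta$. On the right, each endpoint of task $t$ averages to an *end measure*: the probability measure on the distributions $\mathcal N(\theta,\tau_t^2)$ with $\theta$ uniform on an interval of length $R_t$. The averaged path of each other task $s$ is at most a sum of $O(\lambda)$ measures of two types:

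- the *core*, which is $\Gamma_s$ extended at both ends by runs of length $R_s$;
- an *averaged step*, which is one added step translated uniformly over an interval of length $R_s$.

There are $O(\lambda^3)$ resulting terms. So some product $\nu=\nu_1\otimes\dots\otimes\nu_4$ of these measures has $\int\sqrt H\,d\nu\succeq L^\beta$. Let $t$ index its end measure, and let $J$ index its averaged steps. Pass to a subsequence on which $t$ and $J$ are fixed. By Cauchy–Schwarz,

$$\int H\,d\nu\succeq L^{2\beta}\Big/\prod_s|\nu_s|. \tag{7}$$

For each $s$ we now find a random standard path $\Gamma_s'$ of length $\preceq L^{\ell'_s}$, and a number $\kappa_s$, such that $\nu_s\le\kappa_sE\Gamma'_s$ as measures.

*Core.* Take the core itself and $\kappa_s=1$. Then $\kappa_s|\nu_s|\preceq L^{\ell_s}$.

*End measure.* This is $L^{-b}$ times a run at scale $\tau_t$ of length $R_t/\tau_t^2=L^b$. Make the run standard by adding $O(\lambda)$ steps at each end. Their total length is $O(\lambda^2/\tau_t)\preceq L^b$. Here $\kappa_t|\nu_t|=L^{-b}$.

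*Averaged step.* The step advances the nominal mean by $d=\lambda(\omega_-+\omega_+)$, and its length is $|\nu_s|=\lambda(1/\omega_-+1/\omega_+)$. A step from $\omega_+$ back to $\omega_-$ has the same advance and length. Concatenate $\lceil R_s/(2d)\rceil$ such back-and-forth pairs, and translate the result uniformly over $[0,2d]$. The positions of the forward steps then have constant intensity $1/(2d)$ on an interval of length at least $R_s$. Place this interval so that it covers the one defining $\nu_s$. We may then take $\kappa_s=2d/R_s$, and

$$\kappa_s|\nu_s|\le9\lambda^2/R_s\preceq L^{-\ell_s}.$$

Since $\omega_\pm\ge\tau_s$, the concatenation has length at most $R_s/(\omega_-\omega_+)+2|\nu_s|\preceq L^b$. Make it standard as above.

Choose the four random paths independently. By (7), the expected integral of $H$ over their product is

$$\succeq L^{2\beta}\Big/\prod_s\kappa_s|\nu_s|\succeq L^{\beta'}.$$

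Some realization achieves at least the expectation. ∎

### A.3 The Contradiction

First,

$$(\beta;b,b,b,b)\text{ attainable}\ \Longrightarrow\ \beta\le2b. \tag{8}$$

Indeed, Lemma A with this $b$ has $J=\emptyset$ and gives $\beta'-2b=2(\beta-2b)$. If $\beta>2b$, iteration would violate $\beta\le4b$.

Now start from an attainable $(\beta;a,a,a,a)$ and apply Lemma A repeatedly with one fixed $b>a$. Suppose $n$ coordinates equal $b$ before an application, and let $j=|J|$. The $3-j$ coordinates outside $J\cup\{t\}$ sum to at most $(3-j)a+n(b-a)$. Therefore

$$\beta'\ge2\beta+b-3a+2ja-n(b-a),\qquad n'\le n+1+j. \tag{9}$$

Write $\beta_i$ and $j_i$ for the values from the $i$th application.

With $b=5a$, two applications give

$$\beta_1\ge2\beta+2a+2j_1a,\qquad \beta_2\ge2\beta_1+2a-4a(1+j_1)\ge4\beta+2a .$$

Raise all coordinates to $5a$. The ratio $r=\beta/a$ has been replaced by $(4r+2)/5$. Starting from $r=0$ and repeating ten times, we reach $r=2-2(4/5)^{10}>7/4$.

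From that point take $b=3a$. Three applications give

$$\begin{aligned}
\beta_1&\ge2\beta+2j_1a,\\
\beta_2&\ge2\beta_1+2j_2a-2a(1+j_1)\ge4\beta-2a+2(j_1+j_2)a,\\
\beta_3&\ge2\beta_2-2a(2+j_1+j_2)\ge8\beta-8a>6a .
\end{aligned}$$

So $(\beta_3;3a,3a,3a,3a)$ is attainable with $\beta_3>2\cdot3a$, contradicting (8). ∎

## Appendix B: Proof of Proposition 2

### B.1 Shrinking One Task

Fix a task with distribution in $\mathcal P_K$ and drop its index. We have $\sigma^2/N\le E\xi^2\le\sigma^2$ and $E\xi^4+ED^4\le C\sigma^4$. The density bound gives

$$\Pr\big(|D|\le u\ \big|\ Y_i,\ i\ge2\big)\le2Ku/\sigma. \tag{10}$$

For $R\ge1$ we also have

$$(1+|z|)^{-2}\le w_R(x+z)/w_R(x)\le(1+|z|)^2. \tag{11}$$

For $R\ge1$ and $0<\tau\le1$, define

$$B_{R,\tau}=w_R(\bar Y)\min\{1,D^2/\tau^2\}\in[0,1],\qquad p_{R,\tau}=EB_{R,\tau}.$$

Then

$$c\,w_R(\mu)\min\{1,\sigma^2/\tau^2\}\le p_{R,\tau}\le C\,w_R(\mu)\min\{1,\sigma^2/\tau^2\}. \tag{12}$$

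The upper bound follows from (11), $E(1+|\xi|)^2\le4$ and $E[(1+|\xi|)^2D^2]\le C\sigma^2$. For the lower bound, (10) and Chebyshev's inequality show that the event $\{|D|\ge\sigma/(8K),\ |\xi|\le2\}$ has probability at least $1/2$.

**Lemma B:** Let $1\le R\le R'$ and $\tau,\tau'\in(0,1]$. Put

$$\psi(x)=x\Big(\frac1{R+|x|}-\frac1{R+R'}\Big)_+,\qquad f=\psi(\bar Y)\,\mathbf 1\{|D|>\tau'\}.$$

Then $Ef^2\le4p_{R',\tau'}$, and for a constant $c_*>0$ depending only on $K$ and $N$,

$$E[\xi f]\ge c_*\frac{\tau^2}{R}\,p_{R,\tau}-\frac C{R'}\,p_{R',1}-C\tau'p_{R',\tau'} .$$

**Proof:** Both $|\psi|$ and $|\psi'|$ are at most $\mathbf 1\{|x|\le R'\}\le4w_{R'}(x)$. This gives the bound on $Ef^2$. Moreover, almost everywhere,

$$\psi'\ge w_R/R-4w_{R'}/R'.$$

For $|x|<R'$ this holds because $\psi'=w_R/R-1/(R+R')$. For $|x|>R'$ it holds because $w_R/R\le R'/x^2\le4w_{R'}/R'$.

Since $E\xi=0$,

$$E[\xi\psi(\bar Y)]=E\Big[\xi^2\int_0^1\psi'(\mu+u\xi)\,du\Big]. \tag{13}$$

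We have $E[\xi^2(1+|\xi|)^2]\le C\sigma^2$, and Cauchy–Schwarz then gives $E[\xi^2(1+|\xi|)^{-2}]\ge c\sigma^2$. So (11) and (12) yield

$$E[\xi\psi(\bar Y)]\ge c\frac{\sigma^2w_R(\mu)}R-C\frac{\sigma^2w_{R'}(\mu)}{R'}\ge c_*\frac{\tau^2}Rp_{R,\tau}-\frac C{R'}p_{R',1}.$$

It remains to bound $I=E[\xi\psi(\bar Y)\mathbf 1\{|D|\le\tau'\}]$.

Suppose $\sigma\ge\tau'$. On $|D|\le\tau'$ we have $|\xi|\le Z$, where $Z=\sigma+\max_{i\ge2}|Y_i-\mu|$. By (10) and (11),

$$|I|\le Cw_{R'}(\mu)\frac{\tau'}\sigma E[Z(1+Z)^2]\le C\tau'w_{R'}(\mu).$$

Suppose instead that $\sigma<\tau'$. Write $I=E[\xi\psi(\bar Y)]-E[\xi f]$. Use (13) and $|\psi'|\le4w_{R'}$ for the first term, and $\mathbf 1\{|D|>\tau'\}\le|D|/\tau'$ for the second. This gives

$$|I|\le Cw_{R'}(\mu)\Big(\sigma^2+\frac{E[|\xi|(1+|\xi|)^2|D|]}{\tau'}\Big)\le Cw_{R'}(\mu)\frac{\sigma^2}{\tau'} .$$

In both cases (12) gives $|I|\le C\tau'p_{R',\tau'}$. ∎

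### B.2 The Tree

A node $v$ consists of a weight $\Phi>0$ and five pairs $(R_t,\tau_t)\in[1,\infty)\times(0,1]$. These numbers depend on neither the data nor the distributions. Using superscripts for the task, put

$$Q_v=\Phi\prod_{t=1}^5p^{(t)}_{R_t,\tau_t}.$$

Sort the five non-negative numbers $\log(R_t/\tau_t^2)$ as $u_0\le\dots\le u_4$. The *potential* of the node is

$$V=\log\frac1\Phi-\sum_{k=0}^4c_ku_k,\qquad(c_0,\dots,c_4)=\Big(1,\frac{27}{32},\frac9{16},\frac38,\frac14\Big). \tag{14}$$

The $c_k$ decrease, so evaluating (14) in any other order gives a lower bound on $V$.

Consider a node at depth $n$ with $V>0$. Choose a task $t$ attaining $u_0$, and set

$$q=\Phi e^{u_0},\qquad R'=e^{u_1+V},\qquad z=\log\frac1q=V+\sum_{k\ge1}c_ku_k .$$

Then $R'\ge R_t$ and $\Phi\le q\le e^{-V}$. Let $f$ be the statistic of Lemma B for task $t$, with $(R,\tau,R',\tau')=(R_t,\tau_t,R',q)$. Let $g_v$ be the vector whose only nonzero coordinate is

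$$(g_v)_t=-\frac q{2c_*}\,f\prod_{s\ne t}B^{(s)}_{R_s,\tau_s}.$$

Put $M_n=C_14^n$ for a sufficiently large constant $C_1>1$. The node has two children, which differ from it only in the weight and in the pair of task $t$:

- $v'$ has weight $M_nq/R'$ and pair $(R',1)$;
- $v''$ has weight $M_nq^2$ and pair $(R',q)$.

Note that $q\tau_t^2/R_t=\Phi$ and $B^2\le B$. Lemma B and the independence of the tasks therefore give

$$2E\langle\xi,g_v\rangle+4^{n+1}E\|g_v\|^2\le-Q_v+Q_{v'}+Q_{v''}. \tag{15}$$

### B.3 The Potential Grows

For $v'$, use the order $(u_1,\ u_1+V,\ u_2,\ u_3,\ u_4)$ in (14). Then

$$V'+\log M_n\ge(z+u_1+V)-u_1-c_1V-\sum_{k\ge1}c_ku_k=\frac{37}{32}V .$$

For $v''$, use the order $(u_1,\ u_2,\ u_3,\ u_4,\ u_1+V+2z)$. Then

$$\begin{aligned}
V''+\log M_n&\ge\frac32z-\frac14V-\frac54u_1-\frac{27}{32}u_2-\frac9{16}u_3-\frac38u_4\\
&=\frac54V+\frac1{64}u_1\ \ge\ \frac{37}{32}V .
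\end{aligned}$$

Choose a constant $V_0$ so large that $V_n=(9/8)^nV_0$ satisfies

$$V_n\ge32\log M_n\ \text{ for all }n\ge0,\qquad \sum_{n\ge0}2^ne^{-V_n}\le c_* .$$

Let the root have all pairs equal to $(R,1)$ and weight $e^{-V_0}R^{-4}$. Since $\sum_kc_k=97/32<4$, its potential is at least $V_0$. By induction, the whole tree is defined and every node at depth $n$ has $V\ge V_n$.

We have $|\psi|\le1$, $0\le\psi(x)/x\le1$ and $q\le e^{-V_n}$. Hence $g=\sum_vg_v$ converges absolutely and uniformly, and $g_t=-\alpha_t\bar Y_t$ with $0\le\alpha_t\le1/2$. The sum of $4^{-n-1}$ over all nodes is $1/2$, so Cauchy–Schwarz gives

$$\|g\|^2\le\sum_v4^{\mathrm{depth}(v)+1}\|g_v\|^2 .$$

Now sum (15) over the tree. The right side telescopes, and the $Q_v$ at depth $n$ total at most $2^ne^{-V_n}\to0$. Thus $\Delta(g)\le-Q_{\mathrm{root}}$, and (12) gives (4). ∎

## Appendix C: Proof of Theorem 2

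We use the following moment inequality (Bourgain, 1991; Carbery and Wright, 2001). If $Q$ is a polynomial of degree at most $d$ in a log-concave random vector, then $\|Q\|_{L^p}\le(Cp)^d\|Q\|_{L^2}$ for $p\ge2$, with an absolute constant $C$. For $d\le2$ and $\lambda\ge2$, Markov's inequality gives

$$\Pr\big(|Q|>C\lambda^d\|Q\|_{L^2}\big)\le e^{-\lambda}. \tag{16}$$

The value of $\lambda$ is chosen below, and the constants introduced before that choice do not depend on it.

### C.1 Estimating the Loss

Write $Y^*(A_m)=\bar Y-F_m\bar Y$. By (2),

$$F_m=I-\big(I+\operatorname{diag}(N_t)^{-1}\mathrm{Lap}(A_m)\big)^{-1},$$

where $\mathrm{Lap}$ is the graph Laplacian. Conjugating by $\operatorname{diag}(N_t)^{1/2}$ makes this a symmetric matrix with spectrum in $[0,1]$. Hence $\|F_m\|\le\sqrt N$.

The excess loss of the $m$th candidate and its unbiased estimate are

$$\delta_m=\|F_m\bar Y\|^2-2\langle\xi,F_m\bar Y\rangle,\qquad \hat\delta_m=\|F_m\bar Y\|^2-\sum_t(F_m)_{tt}D_t^2/N_t .$$

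Their difference is $\hat\delta_m-\delta_m=2\langle\xi,F_m\mu\rangle+Z_m$, where

$$Z_m=2\langle\xi,F_m\xi\rangle-\sum_t(F_m)_{tt}D_t^2/N_t .$$

This has mean zero. Its variance is at most $CT$, by independence, the bounded fourth moments, and the bound $NT$ on the squared Frobenius norm of $F_m$.

Let $\mathcal G$ be the event that, for all $m$ and $t$,

$$|\langle\xi,F_m\mu\rangle|\le C_2\lambda\|F_m\mu\|,\qquad|Z_m|\le C_2\lambda^2\sqrt T,\qquad|\xi_t|,|D_t|\le C_2\lambda .$$

By (16), a suitable $C_2$ gives $\Pr(\mathcal G^c)\le\zeta:=2(M+T)e^{-\lambda}$.

On $\mathcal G$, either of $\delta_m\le0$ and $\hat\delta_m\le0$ implies $\|F_m\bar Y\|\le C\lambda\sqrt T$, and hence $\|F_m\mu\|\le C\lambda\sqrt T$. So on $\mathcal G$,

$$\min\{\delta_m,\hat\delta_m\}\le0\ \Longrightarrow\ |\hat\delta_m-\delta_m|\le\kappa:=C_3\lambda^2\sqrt T. \tag{17}$$

We take $C_3\ge\sqrt N(4C_2^2+2)$.

### C.2 The Estimator

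Let $\hat m$ minimize $\hat\delta_m$, and put $R=\rho+C_2\lambda$. Define the observable event

$$\mathcal E=\{\hat\delta_{\hat m}\le-\kappa,\ \max_t|D_t|\le C_2\lambda,\ \max_t|\bar Y_t|\le R\},$$

and let $h=-\mathbf 1_{\mathcal E}F_{\hat m}\bar Y$. Let $\bar g$ be the average, over all sets of five tasks, of the correction of Proposition 2 with this $R$. The estimator is

$$\hat Y=\bar Y+(1-1/T)\,h+\bar g/T .$$

### C.3 Exact Dominance

The excess loss of $h$ is $\delta=\mathbf 1_{\mathcal E}\delta_{\hat m}$. By (17), $\delta\le0$ on $\mathcal G$. The definition of $\mathcal E$ gives $\|h\|^2\le C\lambda^2T$, so $\|\delta\|_{L^4}\le C\lambda^2T$. Hölder's inequality yields

$$\Delta(h)\le C\lambda^2T\,\zeta^{1/4}\Pr(\mathcal E)^{1/2}. \tag{18}$$

On $\mathcal E$ we have $\sum_tD_t^2\ge\kappa/\sqrt N>4C_2^2\lambda^2+1$, while each $D_t^2\le C_2^2\lambda^2$. So at least five tasks have $D_t^2\ge1/T$. By (11) and the moment inequality,

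$$\Pr(D_t^2\ge1/T,\ |\bar Y_t|\le R)\le16T^2E[D_t^4w_R(\bar Y_t)^2]\le CT^2\sigma_t^4w_R(\mu_t)^2 .$$

Put

$$S=\sum_{|J|=5}\ \prod_{t\in J}\sigma_t^2w_R(\mu_t)>0 .$$

A union bound and independence give $\Pr(\mathcal E)^{1/2}\le CT^5S$. Proposition 2 and convexity give $\Delta(\bar g)\le-cT^{-5}R^{-4}S$. Combining these with (18), and using convexity again,

$$\Delta(\hat Y-\bar Y)\le\big(C\lambda^2T^6\zeta^{1/4}-cT^{-6}R^{-4}\big)S .$$

Choose $\lambda=C_4\log(TM\rho)$. For a sufficiently large constant $C_4$, the bracket is negative. This proves (i).

### C.4 The Oracle Inequality

Suppose $\max_t|\mu_t|\le\rho$, and let $m$ index the best candidate. If $E\delta_m\ge0$, then (ii) follows from (i). Otherwise that candidate has MSE at most $T$. Then $\|F_m\mu\|^2\le T$, so $\|\delta_m\|_{L^2}\le CT$.

We claim that $\delta\le\delta_m+2\kappa$ on $\mathcal G$. If $\delta_m>-2\kappa$, this follows from $\delta\le0$. Otherwise (17) gives

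$$\hat\delta_{\hat m}\le\hat\delta_m\le\delta_m+\kappa\le-\kappa .$$

The other two conditions defining $\mathcal E$ hold on $\mathcal G$. So $\mathcal E$ occurs, and (17) gives $\delta\le\hat\delta_{\hat m}+\kappa\le\delta_m+2\kappa$.

Applying Cauchy–Schwarz on $\mathcal G^c$, with $C_4$ large enough,

$$\Delta(h)\le E\delta_m+2\kappa+C\lambda^2T\zeta^{1/2}\le E\delta_m+2\kappa+1 .$$

Finally, $\Delta(\bar g)\le0$ and $E\delta_m\ge-T$. Convexity therefore gives $\Delta(\hat Y-\bar Y)\le E\delta_m+2\kappa+2$, which is (ii). ∎
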